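# The Cost of a Neumann Hole in the Fixed Domain Approach

Claude

*Autonomous unpublished manuscript*

**Summary.** In the fixed domain approach of Neittaanmäki and Tiba, the Neumann condition on a hole is enforced by the smallest $L^2$ control supported in the hole. We ask how cheap this control can be, for the operator $-\Delta+1$, smooth loads and smooth holes $\omega$ of any topology in a compact part of a domain in $\mathbb R^d$, $d\ge2$. In the small hole limit, for $d$ loads with orthonormal fields, the ball is the unique cheapest shape of given volume. Already $d-1$ loads with independent fields force a cost of at least $c|\omega|^{1-2/d}$, while $d-2$ loads do not. For $d$ loads with independent fields, the penalized cost satisfies a boxing inequality, uniformly in the penalty parameter.

## 1 Introduction

A boundary condition on a complicated domain can be produced by a control acting outside that domain. We mention Haslinger, Hoffmann and Kočvara [HHK93] for shape design, Glowinski and He [GH11] for Robin conditions, and Fabrèges, Gouarin and Maury [FGM13] for smooth extensions. For Neumann conditions, Neittaanmäki and Tiba [NT08] select the control of least norm and prove that a penalization converges for each fixed geometry. Murea and Tiba [MT20] develop the penalization in the plane, with error estimates under uniform bounds on the level functions. In these works the control is an auxiliary variable. Its least norm is also a functional of the geometry, and we have not found it studied as such.

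Let $D\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain. A *hole* is a nonempty smooth bounded open set $\omega$ such that $\mathbb R^d\setminus\bar\omega$ is connected. It may have several components, and $n$ denotes its outer normal. For $\bar\omega\subset D$, a load $f\in C^\infty(\bar D)$ and a control $u\in L^2(\omega)$ extended by zero, the state solves

$$-\Delta y+y=f+u\ \text{ in }D,\qquad \partial_ny=0\ \text{ on }\partial D. \tag{1}$$

Writing $\|\cdot\|$ for the norm of $L^2(\omega)$, we define the exact and the penalized cost of the hole by

$$J_0(\omega,f)=\min\{\|u\|^2:\ \partial_ny=0\text{ on }\partial\omega\}, \tag{2}$$

$$J_\varepsilon(\omega,f)=\min_u\Big\{\|u\|^2+\frac1\varepsilon\int_{\partial\omega}(\partial_ny)^2\,d\sigma\Big\},\qquad\varepsilon>0. \tag{3}$$

These are twice the optimal values of problems (18) and (19) in [NT08], for $\Omega=D\setminus\bar\omega$ and a level function with unit gradient on $\partial\omega$. We denote by $y^0$ the state for $u=0$ and call $\nabla y^0$ the *field* of the load.

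Our question is: *which holes are cheap, and can a hole be almost free?* A thin hole aligned with the field hardly disturbs the state, so the answer depends on how many independent fields the hole must face. Costs for several loads are added.

Section 2 identifies the limit of the cost for a shrinking hole. Section 3 shows that, for $d$ orthonormal fields, the ball uniquely minimizes this limit at given volume. The proof links the control to Schiffer's virtual mass inequality [Sch57] and to a recent inequality of Wang and Zhang [WZ26].

Section 4 shows that $d-1$ independent fields are exactly what is needed for a lower bound $c|\omega|^{1-2/d}$, uniform over all holes in a compact set. In the plane, a single nonvanishing field thus gives every such hole a fixed positive cost. For a unit field, the infimum of the limit cost lies between $\pi/3$ and $2\pi$, whereas a disc costs $16\pi$. Section 5 treats the penalized problem with $d$ independent fields. Sections 4 and 5 do not depend on [Sch57, WZ26].

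## 2 A Small Hole Limit

Let $\Gamma$ be the fundamental solution of $-\Delta$. For a hole $\omega$ and $\xi\in\mathbb R^d$, set

$$E(\omega,\xi)=\min\{\|u\|^2:\ y=\xi\cdot x+\Gamma*u,\ \ \partial_ny=0\text{ on }\partial\omega\}. \tag{4}$$

The operator $Pu=\partial_n(\Gamma*u)$ maps $L^2(\omega)$ onto $H^{1/2}(\partial\omega)$. Indeed, solve the exterior Neumann problem with the given data and at most logarithmic growth, extend the solution to $z\in H^2_{loc}(\mathbb R^d)$, and take $u=-\Delta z$. Then $z-\Gamma*u$ is constant. Hence the minimum in (4) is attained and $E(\omega,\cdot)$ is a quadratic form.

In (2) and (4), the admissible states are the $H^2$ extensions into $\omega$ of the solution of the Neumann problem outside $\omega$. This solution has a smooth extension, and any other extension differs from it by an element of $H^2_0(\omega)$. By density, *lower bounds for $J_0$ and $E$ need only be proved for smooth states.*

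**Proposition 1.** *Let $\omega$ be a hole, $x_0\in D$ and $\omega_r=x_0+r\omega$. Then*

$$\lim_{r\to0}r^{2-d}J_0(\omega_r,f)=E(\omega,\nabla y^0(x_0)).$$

*Proof.* Write $u(x)=r^{-1}v((x-x_0)/r)$ with $v\in L^2(\omega)$, so that $\int u^2=r^{d-2}\|v\|^2$. Decompose $y-y^0=\Gamma*u+k$. The constraint in (2) becomes

$$(P+P_r)v=-n\cdot\nabla y^0(x_0+r\,\cdot),\qquad P_rv=n\cdot\nabla k(x_0+r\,\cdot).$$

The right-hand side converges to $-n\cdot\nabla y^0(x_0)$ in $H^{1/2}(\partial\omega)$. The least norm solution $P^*(PP^*)^{-1}b$ depends continuously on $b$ and on the surjective operator $P$. It therefore suffices to show that $P_r\to0$ in operator norm.

Take $r\to0$ and any $v=v_r$ with $\|v\|=1$. The functions $r^{1-d/2}u$ have unit norm and tend weakly to zero. Fix a ball $B$ around $x_0$ with $\bar B\subset D$. Since $\Delta k=y-y^0$, the map $u\mapsto k$ is bounded from $L^2(D)$ to $H^4(B)$. Thus $\tilde k=r^{1-d/2}k\to0$ in $H^3(B)$. By the trace theorem, scaling and Hölder's inequality,

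$$\|P_rv\|_{H^{1/2}}\le C\big(r^{-1}\|\nabla\tilde k\|_{L^2(\omega_r)}+\|D^2\tilde k\|_{L^2(\omega_r)}\big)\le C\big(\|\nabla\tilde k\|_{L^q(B)}+\|D^2\tilde k\|_{L^2(B)}\big),$$

where $q=2d/(d-2)$, or $q=\infty$ if $d=2$. The last expression tends to zero by the Sobolev embedding. ∎

## 3 An Isoperimetric Result

Let $N=-\Gamma*\chi_\omega$, so that $\Delta N=\chi_\omega$, and let $B_1$ be the unit ball. Wang and Zhang [WZ26, Corollary 1.5] proved that, for every measurable $\omega\subset\mathbb R^d$ of finite positive measure,

$$\int_\omega|\nabla N|^2\,dx\le\frac{|\omega|}{d(d+2)}\Big(\frac{|\omega|}{|B_1|}\Big)^{2/d}, \tag{5}$$

with equality if and only if $\omega$ is a ball up to a null set.

**Theorem 1.** *For every hole $\omega$ and every orthonormal basis $e_1,\dots,e_d$,*

$$\sum_{i=1}^dE(\omega,e_i)\ge\kappa_d|\omega|^{1-2/d},\qquad\kappa_d=\frac{d^3(d+2)}{(d-1)^2}|B_1|^{2/d}, \tag{6}$$

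*with equality if and only if $\omega$ is a ball. If $d=2$, then $\kappa_2=32\pi$ and, more strongly,*

$$E(\omega,e_1)\,E(\omega,e_2)\ge(16\pi)^2, \tag{7}$$

*with equality if and only if $\omega$ is a disc.*

*Proof.* Let $G=\mathbb R^d\setminus\bar\omega$, let $u_i$ be optimal for $\xi=e_i$, and put $z_i=\Gamma*u_i$. The constraint gives $\int u_i=0$, so $z_i=O(|x|^{1-d})$ at infinity. The same decay holds for $\partial_iN$. Since $\partial_nz_i=-n_i$, Green's formula yields

$$\int_G\nabla z_i\cdot\nabla v\,dx=\int_\omega\partial_iv\,dx \tag{8}$$

for $v=z_i$ and for $v=\partial_iN$. The first choice and the oddness of $\nabla\Gamma$ give

$$W_i:=\int_G|\nabla z_i|^2\,dx=\int_\omega\partial_iz_i\,dx=\int_\omega u_i\,\partial_iN\,dx\le\|u_i\|\,\|\partial_iN\|. \tag{9}$$

The number $W_i$ is the virtual mass of $\omega$ in the direction $e_i$. We need Schiffer's bound for it [Sch57] in componentwise form, so we include the argument; see [CS26] for the analogue for perfect conductors.

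Let $L_i$ be the mean of $\partial_{ii}N$ over $\omega$. By Plancherel's theorem, $\int_{\mathbb R^d}|\nabla\partial_iN|^2=L_i|\omega|$. Hence $L_i>0$, and $\sum L_i=1$. The part of this integral over $\omega$ is at least $L_i^2|\omega|$. So (8) with $v=\partial_iN$ gives $(L_i|\omega|)^2\le W_iL_i(1-L_i)|\omega|$. By the convexity of $L\mapsto L/(1-L)$,

$$W_i\ge\frac{L_i}{1-L_i}|\omega|,\qquad\sum_iW_i\ge\frac d{d-1}|\omega|. \tag{10}$$

Summing (9), we obtain

$$\Big(\frac d{d-1}|\omega|\Big)^2\le\|\nabla N\|^2\sum_i\|u_i\|^2,$$

and (5) gives (6). If $d=2$, then (10) gives $W_1W_2\ge|\omega|^2$, while (5) gives

$$\|\partial_1N\|\,\|\partial_2N\|\le\tfrac12\|\nabla N\|^2\le\frac{|\omega|^2}{16\pi}.$$

Multiplying the two inequalities (9) proves (7).

Equality in (6) or (7) forces equality in (5), so $\omega$ is a ball. Conversely, for the unit ball the states

$$y_i=x_i\Big(1+\frac{|x|^{-d}}{d-1}\Big)\ \text{ outside},\qquad y_i=\frac{d}{2(d-1)}\,x_i(3-|x|^2)\ \text{ inside}$$

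are admissible. Their controls $u_i=\frac{d(d+2)}{d-1}x_i$ give equality, and other balls follow by scaling. ∎

*Remark 1.* Allowing an error does not help other shapes. Let $\tilde u_i\in L^2(\omega)$ be any controls whose potentials $\tilde z_i=\Gamma*\tilde u_i$ satisfy $\sum\int_G|\nabla(\tilde z_i-z_i)|^2\le\delta^2\sum W_i$, where $0\le\delta\le1$. Taking $v=\tilde z_i$ in (8) gives $\sum\int\tilde u_i\partial_iN\ge(1-\delta)\sum W_i$. Hence

$$\sum\|\tilde u_i\|^2\ge(1-\delta)^2\kappa_d|\omega|^{1-2/d}.$$

The ball with $\tilde u_i=(1-\delta)u_i$ attains this bound.

## 4 A Threshold for the Number of Loads

We return to (1), with no smallness assumption on the hole. Fix a compact set $K\subset D$ and $r_0>0$ such that $K'=\{x:\operatorname{dist}(x,K)\le2r_0\}\subset D$. All holes in $D$ now lie in $K$. Unless stated otherwise, the positive constants $c$, $C$ depend only on $D$, $K$ and the loads.

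For several loads, we collect the controls, the states and the uncontrolled states in vectors $U$, $Y$, $Y^0$, and put $Z=Y-Y^0$. Define

$$T(x,s)=\int_\omega\frac{|U(z)|\,dz}{(|x-z|+s)^{d-1}},\qquad T(x)=T(x,0).$$

The Green function of (1) is the fundamental solution of $-\Delta+1$ plus a function smooth in $D\times D$. This and elliptic regularity give, for $x,x'\in K'$,

$$\|Z\|_{H^2(D)}\le C\|U\|,\quad|\nabla Z(x)|\le CT(x),\quad|Z(x)-Z(x')|\le C|x-x'|\,(T(x)+T(x')). \tag{11}$$

The next lemma rests on Hedberg's splitting of a Riesz potential [Hed72]. We write $\mathcal MU$ for the maximal function of $|U|$.

**Lemma 1.** *Let $U\ne0$, $\tau>0$, $F=\{T\ge\tau\}$ and $\rho=c_d\tau/\mathcal MU$, where $c_d>0$ is a small dimensional constant. For every $x\in F$,*

$$2^{-d-1}\tau\le\int_{\omega\cap F}\frac{|U(z)|\,dz}{\max(|x-z|,\rho(z))^{d-1}}+\int_{\omega\setminus F}\frac{|U(z)|\,dz}{|x-z|^{d-1}}. \tag{12}$$

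*Moreover, $\int_\omega|U|/\rho\le C\tau^{-1}\|U\|^2$.*

*Proof.* Let $z\in F$ with $\rho(z)>0$. A sum over dyadic annuli shows that the ball $B(z,\rho(z))$ contributes at most $C\rho(z)\mathcal MU(z)\le\tau/2$ to $T(z)$. Hence $T(z,\rho(z))\ge2^{-d}\tau$.

Given $x\in F$, choose $s>0$ with $T(x,s)=2^{-d-1}\tau$. If $|x-z|+s\le\rho(z)$ for some $z\in F$, the triangle inequality gives $T(x,s)\ge T(z,\rho(z))$, a contradiction. Thus $|x-z|+s>\rho(z)$ on $F$, and (12) follows. The last assertion follows from the $L^2$ maximal theorem. ∎

**Theorem 2.** *(i) Suppose that the fields of $d-1$ loads $f_1,\dots,f_{d-1}$ are linearly independent at every point of $K$. Then, for every hole $\omega\subset K$,*

$$\sum_iJ_0(\omega,f_i)\ge c\,|\omega|^{1-2/d}. \tag{13}$$

*(ii) If the fields of finitely many loads span a space of dimension at most $d-2$ at some interior point of $K$, then (13) holds for no $c>0$.*

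*Proof.* For (i), let $U$ be admissible with $Y$ smooth, and put $\mathcal J=\|U\|^2$. We shall estimate the image of the hole under $Y:\bar\omega\to\mathbb R^{d-1}$.

For a large fixed $\Lambda$, we have $\Lambda|\nabla y_1^0|^2+\Delta y_1^0\ge1$ on $K$. The Neumann condition and (11) give

$$0=\int_\omega\operatorname{div}(e^{\Lambda y_1^0}\nabla y_1)\,dx\ge c|\omega|-C|\omega|^{1/2}\mathcal J^{1/2}.$$

Thus $|\omega|\le C\mathcal J$, and consequently $\|D^2Y\|^2\le C\mathcal J$.

The function $T$ is Lipschitz, and $\|\nabla T\|^2\le C\mathcal J$ because the Riesz transforms are bounded on $L^2$. By (11), we can fix $\tau>0$, independent of $\omega$ and $U$, such that on

$$\Sigma=\bar\omega\cap\{T\le2\tau\}$$

both $\nabla Y$ and $(\nabla Y\nabla Y^T)^{-1}$ are bounded by $C$. Also by (11), $Y|_\Sigma$ has Lipschitz constant at most $C$. Let $S=Y(\Sigma)$, a compact set, and $\eta=\min(1,(2-T/\tau)_+)$.

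*Step 1: a Hardy inequality in the image.* For a unit vector $\theta\in\mathbb R^{d-1}$, put $V=\nabla Y^T(\nabla Y\nabla Y^T)^{-1}\theta$. On $\Sigma$ we have $\nabla Y\,V=\theta$, $|V|\le C$ and $|\operatorname{div}V|\le C|D^2Y|$. Being a combination of the $\nabla y_i$, the field $V$ is tangent to $\partial\omega$. Hence $\int_\omega\operatorname{div}(\phi(Y)\eta^2V)=0$ for every smooth $\phi$. If $\lambda$ is the image of the measure $\eta^2\chi_\omega\,dx$ under $Y$, this gives

$$\Big|\int\partial_\theta\phi\,d\lambda\Big|\le C\mathcal J^{1/2}\|\phi\|_{L^2(\lambda)}.$$

So $\nabla\lambda=g\lambda$ with $\int|g|^2d\lambda\le C\mathcal J$. In particular $\lambda$ is a $BV$ function, hence absolutely continuous, hence in $W^{1,1}$. Its density is $\psi^2$, where $\psi\in H^1(\mathbb R^{d-1})$ vanishes outside $S$ and $\int|\nabla\psi|^2\le C\mathcal J$.

Let $\delta_\theta(p)=\inf\{t>0:p+t\theta\notin S\}$, and let $w(p)^2$ be the mean of $\delta_\theta(p)^{-2}$ over $\theta$. As in Davies [Dav89], we apply the one-dimensional Hardy inequality on lines and average over directions:

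$$\int_\omega\eta^2w(Y)^2\,dx=\int\psi^2w^2\,dp\le C\mathcal J. \tag{14}$$

A ray from $p$ in direction $\theta$ meets $B(p,r)\setminus S$ only if $\delta_\theta(p)\le r$. Chebyshev's inequality therefore gives

$$|B(p,r)\setminus S|\le|B(p,r)|\min(1,r^2w(p)^2). \tag{15}$$

*Step 2: the projections of $S$.* Let $\Pi$ be the projection of $\mathbb R^{d-1}$ along $e_1$. For $s\in\Pi S$, let $p(s)$ be the point of $S$ over $s$ with least first coordinate. Choose $x(s)\in\Sigma$ measurably with $Y(x(s))=p(s)$.

We claim that $T(x(s))=2\tau$. Otherwise $\Sigma$ contains a relative neighborhood of $x(s)$ in $\bar\omega$. If $x(s)\in\omega$, then $Y$ is a submersion there. If $x(s)\in\partial\omega$, then $\ker\nabla Y=\mathbb Rn$, so $Y|_{\partial\omega}$ is a local diffeomorphism. In both cases $p(s)$ is interior to $S$, which is impossible.

Let $\mu$ be the image of Lebesgue measure on $\Pi S$ under $s\mapsto x(s)$. For $d=2$, this measure on $\Pi S$ is the counting measure on at most one point. The Lipschitz bound gives $\mu(B(z,r))\le Cr^{d-2}$ for all $z$ and $r$. Hence, for $\rho>0$,

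$$\int\max(|x-z|,\rho)^{1-d}\,d\mu(x)\le C/\rho. \tag{16}$$

For $z\in\Sigma$ we can say more. The disjoint segments $\{p(s)-te_1:0<t<r\}$ with $x(s)\in B(z,r)$ lie in $B(Y(z),Cr)\setminus S$. By (15), $\mu(B(z,r))\le Cr^{d-2}\min(1,r^2w(Y(z))^2)$. Therefore

$$\int|x-z|^{1-d}\,d\mu(x)=(d-1)\int_0^\infty\frac{\mu(B(z,r))}{r^d}\,dr\le Cw(Y(z)). \tag{17}$$

The measure $\mu$ is carried by $F=\{T\ge\tau\}$, and $\eta=1$ on $\omega\setminus F$. We integrate (12) with respect to $\mu$ and use (16), (17) and (14):

$$c\,|\Pi S|\le\int_\omega\frac{|U|}\rho\,dx+\int_\omega|U|\,\eta\,w(Y)\,dx\le C\mathcal J. \tag{18}$$

The same holds for the other coordinate projections.

*Step 3: conclusion.* Let $d=2$. If $S\ne\emptyset$, then (18) says $\mathcal J\ge c$. If $S=\emptyset$, then $\omega\subset F$, and (12) gives $c\le\int|U|/\rho\le C\mathcal J$.

Let $d\ge3$. By the Loomis–Whitney inequality [LW49], $|S|^{d-2}$ is at most the product of the measures of the $d-1$ coordinate projections of $S$. So a ball of radius $r=C\mathcal J^{1/(d-2)}$ has measure at least $2|S|$. Then (15) gives $w^2\ge1/(2r^2)$ everywhere, and (14) gives

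$$|\omega\cap\{T\le\tau\}|\le C\mathcal Jr^2\le C\mathcal J^{d/(d-2)}.$$

The Hardy–Littlewood–Sobolev inequality gives the same bound for $|\{T>\tau\}|$. This proves (i).

For (ii) with $d=2$, the fields vanish at the point, and Proposition 1 applies directly. For $d\ge3$, we may assume that they lie in the span of $e_1,\dots,e_{d-2}$. Write $x=(x',x'')\in\mathbb R^{d-2}\times\mathbb R^2$ and, for small $\delta$, set

$$q=\delta^2(1-|x'|^2)-|x''|^2,\qquad b=1-(1-\delta^2)|x'|^2,\qquad\omega=\{q>0\}.$$

In this ellipsoid, Newton's theorem gives $\partial_iN=L_ix_i$, with $L_i\le1/d$ for the long axes $i\le d-2$. The exterior solution with field $e_i$ is $x_i+\partial_iN/(1-L_i)$, and it equals $x_i/(1-L_i)$ on $\partial\omega$. Since $|\nabla q|^2=4\delta^2b$ on $\partial\omega$, the function

$$y=\frac{x_i}{1-L_i}\Big(1+\frac q{2b}\Big)$$

has the same boundary values and zero normal derivative. In $\omega$ we have $\delta^2\le b$ and $0\le q\le\delta^2b$, whence $|\Delta y|\le C/b$. The section of $\omega$ at $x'$ has area at most $\pi\delta^2b$, so

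$$E(\omega,e_i)\le C\delta^2\int_{|x'|<1}\frac{dx'}b\le C\delta^2\log(1/\delta).$$

As $|\omega|=c\delta^2$, the ratio $E(\omega,e_i)/|\omega|^{1-2/d}$ tends to zero with $\delta$. Proposition 1 completes the proof. ∎

In the plane, the threshold is a single load, which is the setting of [NT08]. For the limit cost we can give explicit constants.

**Theorem 3.** *If $d=2$, then*

$$\frac\pi3\le\inf_\omega E(\omega,e_1)\le2\pi,$$

*where the infimum is over all holes.*

*Proof.* Let $y=x_1+\Gamma*u$ be smooth and admissible. Put $s=\|u\|$, which equals $\|D^2y\|_{L^2(\mathbb R^2)}$. Let $m$ and $M$ be the minimum and the maximum of $y$ on $\bar\omega$. By the Neumann condition, $\nabla y=0$ wherever they are attained, even on $\partial\omega$.

We use an integration by parts of the kind found in [LV95]. Where $\nabla y\ne0$, let $b$ be the second derivative of $y$ in the direction of $\nabla y$, and let $a=\Delta y-b$. For $m'<m$ and $M'>M$, the function $h(t)=(t-m')^{-1}-(M'-t)^{-1}$ satisfies $h^2\le-h'$ on $[m,M]$. The identity $\int_\omega\operatorname{div}(h(y)|\nabla y|^2\nabla y)=0$ reads

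$$-\int_\omega h'(y)|\nabla y|^4\,dx=\int_\omega h(y)|\nabla y|^2(a+3b)\,dx.$$

Moreover, $(a+3b)^2\le3(a+b)^2+6(a^2+b^2)\le3(\Delta y)^2+6|D^2y|^2$. We apply the Cauchy–Schwarz inequality and let $m'\to m$, $M'\to M$:

$$\Big\|\frac{|\nabla y|^2}{y-m}\Big\|^2+\Big\|\frac{|\nabla y|^2}{M-y}\Big\|^2\le9s^2.$$

After a change of sign if necessary, the first term is at most $9s^2/2$. Normalize so that $m=0$ is attained at the origin. Put $p=|\nabla y|^2/y$ and $X=|\nabla y|/|x|$. With $\theta=x/|x|$,

$$g(x):=\frac{x\cdot\nabla y-y}{|x|^2}=\int_0^1t\,D^2y(tx)(\theta,\theta)\,dt,$$

so $\|g\|\le s$ by Minkowski's inequality. In $\omega$ we have $X^2=p\,y/|x|^2\le p\,(X+|g|)$. Thus $\|X\|^2\le\frac3{\sqrt2}s(\|X\|+s)$, which implies $\|X\|\le3s$.

The function $\Phi=(\partial_1y-i\partial_2y)^2$ vanishes at the origin, tends to $1$ at infinity, and satisfies $|\bar\partial\Phi|=|u||\nabla y|$. The Cauchy–Pompeiu formula gives

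$$\pi\le\int_\omega|u|X\,dx\le3s^2.$$

This is the lower bound.

For the upper bound we use a thin lens. Identify $\mathbb R^2$ with $\mathbb C$, fix $0<\alpha<\pi/2$, and put $\nu=\pi/(\pi-\alpha)\in(1,2)$. The lens $L=\{z=\tanh(t+it'):|t'|<\alpha/2\}$ has vertices $\pm1$. Let $\varrho$ be the distance to the nearest vertex. The Kármán–Trefftz map, defined by

$$\frac{\zeta+1}{\zeta-1}=\Big(\frac{z+1}{z-1}\Big)^{\nu/2},$$

takes the exterior of $L$ onto $|\zeta|>1$, with $\zeta=2z/\nu+O(1/z)$. The exterior solution is $y=\frac\nu2\operatorname{Re}(\zeta+1/\zeta)$.

On $\partial L$ it equals $\nu\tanh\nu t$, and we continue it into $L$ by this formula. Both normal derivatives vanish, and $|D^2y|\le C\varrho^{\nu-2}$ near the vertices, so $y\in H^2_{loc}$. Changing variables, we find

$$\int_L(\Delta y)^2\le4\alpha\nu^6\int_{\mathbb R}\frac{\cosh^4t}{\cosh^4\nu t}\,dt\le4\alpha\nu^6\int_{\mathbb R}e^{-4(\nu-1)|t|}(1+e^{-2|t|})^4\,dt=2\pi+O(\alpha).$$

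It remains to round the vertices. Here $\alpha$ is fixed and the constants may depend on it. For $R>1$ close to $1$, let $\omega_R$ be the hole bounded by the curve $|\zeta|=R$. Its exterior solution is

$$y+\tfrac\nu2(R^2-1)k,\qquad k=\operatorname{Re}(1/\zeta).$$

Extend $k$ across $L$ by cubic Hermite interpolation in $t'$. Near $\pm1$, the extension satisfies $|D^j(k\mp1)|\le C\varrho^{\nu/2-j}$ for $j\le2$. The hole $\omega_R$ contains the discs of radius $r=c(R-1)^{2/\nu}$ around the vertices, and we cut off $k\mp1$ inside them. The resulting function satisfies

$$(R^2-1)\|\Delta k\|_{L^2}\le Cr^{\nu/2}r^{\nu/2-1}=Cr^{\nu-1}\to0\qquad\text{as }R\to1.$$

Hence $\limsup_{R\to1}E(\omega_R,e_1)\le2\pi+O(\alpha)$. Letting $\alpha\to0$ ends the proof. ∎

## 5 A Covering Estimate for the Penalized Problem

With $d$ loads, the cost controls more than the volume. For $\varepsilon\ge0$, put

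$$\varphi_\varepsilon(r)=\frac{r^{d-1}}{r+\varepsilon}.$$

A small ball of radius $r$ with a fixed center costs at most $C\varphi_\varepsilon(r)$. This follows from Proposition 1 if $r\ge\varepsilon$, and from the choice $u=0$ if $r<\varepsilon$. So the gauge in the next theorem cannot be improved.

**Theorem 4.** *Suppose that the fields of $d$ loads $f_1,\dots,f_d$ are linearly independent at every point of $K$. For every $\varepsilon\ge0$, every hole $\omega\subset K$ can be covered by balls whose radii satisfy*

$$\sum_j\varphi_\varepsilon(r_j)\le C\sum_{i=1}^dJ_\varepsilon(\omega,f_i). \tag{19}$$

*The constant $C$ is independent of $\omega$ and $\varepsilon$.*

*Proof.* Let $U$ be optimal and let $\mathcal J$ be the sum on the right of (19). Write $A=\nabla Z$ and $\varphi=\varphi_\varepsilon$. Note that $\varphi$ is nondecreasing and that $\varphi(tr)\le t^{d-1}\varphi(r)$ for $t\ge1$. After decreasing $r_0$, there is $\gamma>0$ such that $|\nabla Y^0\theta|\ge4\gamma$ on $K'$ for all unit vectors $\theta$. The measure

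$$\beta=|\nabla A|^2\,dx+\varepsilon^{-1}|\partial_nY|^2\,d\sigma|_{\partial\omega}$$

has mass at most $C\mathcal J$. Its second term is omitted if $\varepsilon=0$.

*Step 1: a local estimate.* Call a ball $B$ of radius $r\le r_0$ *balanced* if $|\omega\cap B|=|B|/2$. Such a ball lies in $K'$. Let $A_B$ be the mean of $A$ over $B$. We claim that

$$B\text{ balanced and }|A_B|\le\gamma\quad\Longrightarrow\quad\varphi(r)\le C\beta(B). \tag{20}$$

Put $\eta=(1-|A-A_B|/\gamma)_+$. At points of $\partial\omega\cap B$ where $\eta>0$, we have $|A|\le2\gamma$ and hence $|\partial_nY|\ge2\gamma$. So $\eta\le C|\partial_nY|^2$ on $\partial\omega\cap B$.

Apply the Poincaré inequality to $A$ and to the $BV$ function $\eta\chi_\omega$. If $t$ is the mean of the latter over $B$, then

$$\frac{|B|}2\le\int_B|\chi_\omega-t|\le\int_B(1-\eta)+\int_B|\eta\chi_\omega-t|\le Cr\Big(\int_B|\nabla A|+\int_{\partial\omega\cap B}|\partial_nY|^2\,d\sigma\Big).$$

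Therefore $\int_B|\nabla A|^2\ge cr^{d-2}$ or $\int_{\partial\omega\cap B}|\partial_nY|^2\ge cr^{d-1}$. Either alternative gives (20).

*Step 2: the region where $T$ is small.* Suppose first that $\omega$ fills at least half of some ball of radius $r_0$. We translate this ball until it is balanced. Either (20) applies or $\gamma<|A_B|\le C\|U\|$. In both cases $\varphi(r_0)\le C\mathcal J$, and one ball containing $K$ proves (19).

Otherwise, each $x\in\omega$ is the center of a balanced ball $B$. The mean of $|\cdot-z|^{1-d}$ over $B$ is at most $C|x-z|^{1-d}$, so (11) gives $|A_B|\le CT(x)$. Fix $\tau$ with $C\tau\le\gamma$ and put $F=\{T\ge\tau\}$.

By (20) and Vitali's lemma, there are disjoint balls $B_j$, of radii $r_j$, such that the balls $5B_j$ cover $\omega\setminus F$ and

$$\sum_j\varphi(r_j)\le C\mathcal J.$$

It remains to cover $H=\omega\setminus\bigcup_j10B_j\subset F$. We may assume that $H\neq\emptyset$, so that $U\ne0$.

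*Step 3: the region where $T$ is large.* Split $\omega\setminus F$ into disjoint Borel sets $S_j\subset5B_j$. Put $\tilde\rho=r_j$ on $S_j$ and $\tilde\rho=\rho$ on $\omega\cap F$, with $\rho$ as in Lemma 1. For $x\in H$, that lemma gives

$$\int_\omega|U(z)|\max(|x-z|,\tilde\rho(z))^{1-d}\,dz\ge c.$$

To a dyadic cube $Q$ of side $l_Q$, assign the weight

$$a(Q)=l_Q^{1-d}\int_{3Q\cap\omega\cap\{\tilde\rho\le l_Q\}}|U|\,dz.$$

The preceding inequality implies $\sum_{Q\ni x}a(Q)\ge c_1$ for all $x\in H$, with a fixed $c_1>0$.

For dyadic lengths $l\ge\tilde\rho$ we have $l+\varepsilon\ge\sqrt{l(\tilde\rho+\varepsilon)}$. Summing a geometric series gives

$$\sum_Qa(Q)\varphi(l_Q)\le C\int_\omega\frac{|U|\,dz}{\sqrt{\tilde\rho(\tilde\rho+\varepsilon)}}\le C\int_\omega\frac{|U|}\rho\,dz+C\sum_j\|U\|_{L^2(S_j)}\varphi(r_j)^{1/2}\le C\mathcal J.$$

For $0<t<c_1$, let $\mathcal Q_t$ consist of the cubes $Q$ such that

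$$\sum_{Q'\supsetneq Q}a(Q')\le t<\sum_{Q'\supseteq Q}a(Q').$$

These cubes cover $H$, since the sums tend to zero as $l_Q\to\infty$. A given cube belongs to $\mathcal Q_t$ for a set of $t$ of measure at most $a(Q)$. Averaging over $t$, we find a family with $\sum_{Q\in\mathcal Q_t}\varphi(l_Q)\le C\mathcal J$. Balls containing these cubes, together with the $10B_j$, form the required cover. ∎

*Remark 2.* For $\varepsilon=0$, (19) bounds the $(d-2)$-dimensional Hausdorff content of the hole. In particular, under the hypothesis of Theorem 4, a connected hole in $\mathbb R^3$ costs at least $c\operatorname{diam}\omega$, however thin it is. A bound by capacity could not give this, since a segment in $\mathbb R^3$ has capacity zero. At the other end, $\varepsilon J_\varepsilon$ is at most a constant times the perimeter. Letting $\varepsilon\to\infty$ recovers Gustin's boxing inequality [Gus60] for holes in $K$. The use of balanced balls comes from the standard proof of that inequality.

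## 6 Conclusions

The least norm of the control in [NT08] is a shape functional with the scaling of a length to the power $d-2$. It is bounded below by $c|\omega|^{1-2/d}$ when the hole faces $d-1$ independent fields, and this number cannot be lowered. For $d$ orthonormal fields and small holes, the cheapest shape is the ball. For one field in the plane, a disc costs at least eight times the infimum, and the optimal control stays away from zero in $L^2$ when a hole shrinks in a region where the field does not vanish.

We have not determined the exact infimum in Theorem 3, nor whether the ball remains optimal for $\varepsilon>0$. Variable coefficients and holes touching $\partial D$ are not treated here.
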